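\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\vc}[1]{{\bm #1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\title{A Short Proof of Handelman's Representation\\ and the Convergence of Tests for Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ver Steeg and Galstyan bound the strength of contagion in a social network with a sequence of linear programs. Their bounds converge because of Handelman's theorem: a polynomial that is positive on a polytope is a non-negative combination of products of the defining inequalities. We prove this theorem in about a page. One identity shows that a polynomial can always be set equal to its best certified lower bound without creating a contradiction. Doing this for the given polynomial, and then for each coordinate, produces a point of the polytope where the bound is attained. The proof uses neither P\'olya's theorem, nor Zorn's lemma, nor functional analysis. We then deduce the convergence of the tests for contagion.
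\end{abstract}

Friends may behave alike because one influences the other, or because they share hidden traits, and observational data do not in general determine how much is due to influence~\cite{ST}. Ver Steeg and Galstyan (VG) showed that the data can still bound the influence from below, and that linear programs (LPs) of growing size approach the best possible bound~\cite{VG}. The one theorem stated in their paper, on which this claim rests, is Handelman's representation~\cite{Han}, which they quote without proof.

The known proofs of that theorem go through extreme points in an infinite-dimensional space, through maximal cones supplied by Zorn's lemma, or through a reduction to P\'olya's theorem, which is the case of a simplex. We show that all three can be avoided. An identity that ordinarily serves as the last step of the proof by maximal cones can do the work of the earlier steps too, if we apply it once more for each variable. The only outside fact in our proof is Farkas' lemma on linear inequalities, and the case we need is proved in Appendix~\ref{app:linear}.

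\section{Model and Method}\label{sec:model}

In the model of VG, Alice and Bob produce binary sequences $A,B\in\{0,1\}^T$. Once their hidden attributes are fixed, the probability of a pair of sequences is
\[
f_{AB}(x)=P(A_1)P(B_1)\prod_{t=2}^T P(A_t|A_{t-1})\,P(B_t|B_{t-1},A_{t-1}).
\]
The transitions do not depend on $t$, so this is a polynomial in a vector $x\in[0,1]^8$. Its entries are two initial probabilities, two transition probabilities for Alice, and the four numbers $\beta_{ij}=P(B_t=1|B_{t-1}=i,A_{t-1}=j)$ for Bob. For a non-empty interval $\Delta=[\delta_l,\delta_u]\subseteq[-1,1]$, the parameters whose causal effect lies in $\Delta$ form the non-empty polytope
\[
\K_\Delta=\{x\in[0,1]^8:\ \delta_l\le\beta_{i1}-\beta_{i0}\le\delta_u\ \text{ for } i=0,1\}.
\]
Latent homophily allows any joint distribution of the hidden attributes. The set $\mathcal P_\Delta$ of observable distributions is therefore the convex hull of the vectors $\vc f(x)=(f_{AB}(x))_{A,B}$ with $x\in\K_\Delta$. This hull is compact, so infinite mixtures add nothing to it.

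A linear inequality on $\mathcal P_\Delta$ is thus a polynomial inequality on a polytope. We study such inequalities in general. Let $g_1,\dots,g_s\in\R[x]=\R[x_1,\dots,x_n]$ have degree at most one, and assume throughout that
\[
\K=\{x\in\R^n:\ g_1(x)\ge0,\dots,g_s(x)\ge0\}
\]
is non-empty and compact. It need not have interior points, and $\K_\Delta$ has none when $\delta_l=\delta_u$.

\begin{defn}
Let $H_d$ be the set of polynomials
\[
\sum_{k\in\mathbb N^s,\ k_1+\dots+k_s\le d}\lambda_k\prod_{i=1}^s g_i^{k_i}\qquad\text{with all }\lambda_k\ge0,
\]
and let $H=\bigcup_d H_d$. An expression of this form is called a certificate.
\end{defn}

The set $H$ contains the non-negative constants and is closed under sums and products. Its elements are non-negative on $\K$.

\subsection{Simple Example}

Take $g_1=x$, $g_2=1-x$ and $p=(x-\frac12)^2$. The identity behind the sample bound of VG,
\[
p+\tfrac1{12}=\tfrac13x^3+\tfrac13(1-x)^3,
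\]
certifies that $p\ge-\frac1{12}$ on $[0,1]$. The sharp bound $p\ge0$ has no certificate, since every non-zero element of $H$ is positive at $\frac12$. The right quantity to study is therefore the \emph{supremum} of the certified lower bounds, which need not be certified itself.

\subsection{Certificates and Tests}

The main theorem says that this supremum is always the true minimum. It is Theorem 1.1 of VG, where $p$ is written as $\gamma-h$.

\begin{theorem}[Handelman's representation]\label{thm}
If $p\in\R[x]$ is strictly positive on $\K$, then $p\in H$.
\end{theorem}

To test an observed distribution $\hat P$ against $\mathcal P_\Delta$, VG take the $g_i$ to be the inequalities defining $\K_\Delta$ and solve the LP
\begin{equation}\label{eq:LP}
\gamma_d=\max\bigl\{\gamma\ge0:\ \vc c\cdot\hat P-\vc c\cdot\vc f(x)-\gamma\in H_d\ \text{ for some }\vc c\in[-1,1]^{4^T}\bigr\}.
\end{equation}
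The model class is rejected when $\gamma_d>0$.

\section{Results}\label{sec:results}

Secs.~\ref{sec:crude}--\ref{sec:point} prove Theorem~\ref{thm}, and Sec.~\ref{sec:converge} applies it to Eq.~\ref{eq:LP}.

\subsection{Crude Bounds Always Exist}\label{sec:crude}

The first step is standard (see, e.g., \cite[Lemma 2.4]{SS}). We use the affine form of Farkas' lemma~\cite[Cor.~7.1h]{Schr}: a polynomial of degree at most one that is non-negative on the non-empty set $\K$ is a non-negative combination of $1,g_1,\dots,g_s$.

\begin{lemma}\label{lem:crude}
For every $q\in\R[x]$ there is a number $N>0$ with $N\pm q\in H$.
\end{lemma}

\begin{proof}
For constants and coordinates this follows from Farkas' lemma, since $\K$ is bounded. The property clearly passes to sums, and it passes to products because
\[
2(NN'\pm qq')=(N+q)(N'\pm q')+(N-q)(N'\mp q').\qedhere
\]
\end{proof}

\subsection{Fixing One Value}\label{sec:fix}

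Call a set $M\subseteq\R[x]$ \emph{consistent} if
\[
H\subseteq M,\qquad M+M\subseteq M,\qquad HM\subseteq M,\qquad -1\notin M.
\]
By scaling, such a set contains no negative constant. We think of $M$ as the polynomials known to be non-negative under some assumptions. Adding all multiples of $h-a$ to $M$ then amounts to the further assumption $h=a$.

\begin{lemma}\label{lem:fix}
Let $M$ be consistent and $h\in\R[x]$. Then $a=\sup\{r\in\R: h-r\in M\}$ is finite, and $M+(h-a)\R[x]$ is consistent.
\end{lemma}

\begin{proof}
Choose $L$ with $L\pm h\in H$. Then $r=-L$ is admissible. Every admissible $r$ has $L-r=(L-h)+(h-r)\in M$, and hence $r\le L$. So $a$ is finite. Put $u=h-a$. Since $M$ is closed under adding positive constants,
\[
u+\epsilon\in M\quad\text{and}\quad u-\epsilon\notin M\qquad\text{for every }\epsilon>0.
\]

The set $M+u\R[x]$ inherits the first three conditions for consistency. Suppose that it contains $-1$, so that $qu-1\in M$ for some polynomial $q$. Choose $N>0$ with $N\pm q\in H$ and set $\epsilon=1/(3N)$. Then
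\begin{equation}\label{eq:key}
N(u-\epsilon)=(qu-1)+(N-q)(u+\epsilon)+\epsilon(N+q).
\end{equation}
All three terms on the right lie in $M$. Hence $u-\epsilon\in M$, a contradiction.
\end{proof}

\subsection{Fixing a Point}\label{sec:point}

\begin{proof}[Proof of Theorem~\ref{thm}]
The set $H$ is consistent because $\K$ is non-empty. Starting from $H$, apply Lemma~\ref{lem:fix} to $p,x_1,\dots,x_n$ in turn, enlarging the set each time. We obtain the number
\[
a_0=\sup\{r: p-r\in H\},
\]
a point $\vc a=(a_1,\dots,a_n)$, and a consistent set $M$ containing all polynomial multiples of $p-a_0,\ x_1-a_1,\dots,\ x_n-a_n$.

Every $q\in M$ satisfies $q(\vc a)\ge0$. Indeed, $q(\vc a)-q$ is a sum of multiples of the $x_j-a_j$, so adding it to $q$ shows that the constant $q(\vc a)$ lies in $M$.

Taking $q=g_i$ gives $\vc a\in\K$. Taking $q=a_0-p$ then gives $a_0\ge p(\vc a)>0$. Thus $p-r\in H$ for some $r>0$, and so $p\in H$.
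\end{proof}

\subsection{The Tests Converge}\label{sec:converge}

The largest margin by which any observable separates $\hat P$ from $\mathcal P_\Delta$ is
\[
\gamma_*=\max_{\vc c\in[-1,1]^{4^T}}\ \min_{P\in\mathcal P_\Delta}\ \vc c\cdot(\hat P-P).
\]

\begin{corollary}\label{cor}
The values $\gamma_d$ in Eq.~\ref{eq:LP} are non-decreasing and converge to $\gamma_*$. Moreover, $\hat P\notin\mathcal P_\Delta$ if and only if $\gamma_d>0$ for some $d$.
\end{corollary}

\begin{proof}
The pair $(\gamma,\vc c)=(0,\vc 0)$ is always feasible, and the feasible sets grow with $d$. A feasible pair has $\vc c\cdot(\hat P-\vc f(x))\ge\gamma$ on $\K_\Delta$, and averaging gives $\gamma_d\le\gamma_*$. If $\vc c$ attains $\gamma_*$ and $0\le\gamma<\gamma_*$, then $\vc c\cdot\hat P-\vc c\cdot\vc f(x)-\gamma$ is strictly positive on $\K_\Delta$. By Theorem~\ref{thm} it lies in some $H_d$, so $\gamma_d\ge\gamma$. This proves convergence.

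If $\hat P\in\mathcal P_\Delta$, then $\gamma_*=0$. Otherwise let $Q$ be the point of $\mathcal P_\Delta$ nearest to $\hat P$ in Euclidean distance, and put $\vc c=\hat P-Q$, whose entries lie in $[-1,1]$. For $P\in\mathcal P_\Delta$, convexity gives $\vc c\cdot(Q-P)\ge0$, so $\vc c\cdot(\hat P-P)\ge|\vc c|^2$. Hence $\gamma_*>0$.
\end{proof}

Bounds on the strength of contagion follow. For $\hat P\in\mathcal P_{[-1,1]}$, the best lower bound that $\hat P$ allows on the largest absolute causal effect is
\[
\delta_*=\inf\{\delta\in[0,1]:\hat P\in\mathcal P_{[-\delta,\delta]}\}.
\]
Let $\delta_d$ be the supremum of the $\delta\in[0,1]$ for which the LP of degree $d$ rejects $\mathcal P_{[-\delta,\delta]}$, or $0$ if there are none. These classes grow with $\delta$. By Corollary~\ref{cor}, no $\delta>\delta_*$ is ever rejected, while every $\delta<\delta_*$ is rejected once $d$ is large. Therefore $\delta_d$ increases to $\delta_*$.

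\section{Related work}\label{sec:related}

Given Lemma~\ref{lem:crude}, Handelman's theorem~\cite{Han} is a case of the representation theorem for Archimedean semirings, due to Krivine~\cite{Kri} and associated also with Stone, Kadison and Dubois. The work closest to ours is the algebraic proof of that theorem, in the line of Becker and Schwartz~\cite{BS} and Marshall~\cite[Ch.~5]{Mar}. Our consistent sets are known there as proper modules. That proof has two stages. The first enlarges a proper module to a maximal one by Zorn's lemma, shows that each ring element determines a Dedekind cut, and verifies that the cuts define a ring homomorphism to $\R$. This yields a relation $qp-1\in H$ with $q\in H$. The second stage removes the factor $q$ by repeatedly improving a lower bound for $p$.

Eq.~\ref{eq:key} is a small variant of the identity used in that second stage, adjusted so that $q$ can be any polynomial. Neither the identity nor the idea of defining values by cuts is ours. Our contribution is the observation that the identity, in the form of Lemma~\ref{lem:fix}, makes the whole first stage unnecessary. No maximal object is needed, and there is no homomorphism to verify, because we end by evaluating at a point. We have not seen the proof arranged this way before. Fixing one value at a time is patterned on the extension step in the Hahn--Banach theorem.

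Burgdorf, Scheiderer and Schweighofer, building on ideas of Handelman, give a proof by pure states~\cite[Theorem~6.1]{BSS}. After Lemma~\ref{lem:crude}, it needs a separation theorem in infinite dimensions, compactness of the space of states, the Krein--Milman theorem, and an argument that extreme states are multiplicative. Secs.~\ref{sec:fix} and~\ref{sec:point} replace all four. Schm\"udgen and Sch\"otz instead reduce the representation theorem to its counterpart for sums of squares~\cite{SS}.

Constructive proofs were given by Powers and Reznick~\cite{PR}, Schweighofer~\cite{Schw} and Averkov~\cite{Ave}. Averkov's is the shortest earlier elementary proof we know. Besides using Farkas' lemma, it introduces a variable for each constraint, adds a large quadratic penalty to make the polynomial positive on a simplex, homogenizes, and invokes P\'olya's theorem. That theorem is the simplex case of Theorem~\ref{thm} in homogeneous form, and its own proof is an asymptotic analysis of multinomial coefficients. Our argument treats every polytope directly, the simplex included.

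\section{Discussion}

Beyond the standard Lemma~\ref{lem:crude}, the proof consists of $n+1$ suprema of real numbers and one identity. Linearity of the $g_i$ enters only in that lemma. The same proof therefore applies to polynomial constraints of any degree that define a non-empty set, provided they include a constant upper and lower bound on each variable. Such bounds are automatic when the variables are probabilities, so Corollary~\ref{cor} also holds for models with non-linear polynomial restrictions on the causal effect.

Like the statement of Theorem~\ref{thm}, our proof gives no bound on the degree of a certificate. For estimates of how large the LP must be, one should still turn to quantitative methods such as those of~\cite{PR,HVZ}.

\appendix
\section{The Linear Case}\label{app:linear}

Lemma~\ref{lem:crude} uses Farkas' lemma only to show that, for $v\in\R^n$, we have $N+v\cdot x\in H$ for all large $N$. Here is a direct proof by a familiar device for theorems of the alternative (cf.~\cite[Sec.~2.2]{BL}).

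Write $g_i=b_i+v_i\cdot x$. For each unit vector $w$ some $v_i\cdot w$ is negative, since otherwise $\K$ would contain a ray. By compactness of the unit sphere, there is $\eta>0$ with $\min_i v_i\cdot x\le-\eta|x|$ for all $x$. Hence
\[
\phi(x)=v\cdot x+\sum_i e^{-v_i\cdot x}\ \ge\ e^{\eta|x|}-|v||x|
\]
tends to infinity with $|x|$ and has a minimizer $z$. The equation $\nabla\phi(z)=0$ reads $v=\sum_i\lambda_iv_i$ with $\lambda_i=e^{-v_i\cdot z}>0$. Thus $v\cdot x+\sum_i\lambda_ib_i=\sum_i\lambda_ig_i\in H$, as required.

\section{Subfields and Empty Domains}\label{app:edge}

Handelman allows the coefficients of $p$ and the $g_i$ to lie in a subfield $F\subseteq\R$, and obtains $\lambda_k\in F$. This follows from Theorem~\ref{thm}. Take a real certificate for $p$ with the fewest non-zero terms. Its products are linearly independent, since otherwise we could subtract a multiple of a linear relation until a first coefficient vanished. Its coefficients are then the unique solution of a linear system over $F$, so they lie in $F$.

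VG leave implicit the assumption that $\K$ is non-empty. If $\K$ is empty, Farkas' criterion for infeasibility says that $-1$ is a non-negative combination of the $g_i$~\cite[Ch.~7]{Schr}. Then $H$ is the algebra generated by the $g_i$, which is all of $\R[x]$ exactly when the $v_i$ span $\R^n$. So the theorem holds for an empty domain in that case and fails otherwise, for instance with $g_1=x_1-1$, $g_2=-x_1$ and $p=x_2$.

\begin{thebibliography}{99}

\bibitem{Ave} G.~Averkov. Constructive proofs of some positivstellens\"atze for compact semialgebraic subsets of $\R^d$. arXiv:1201.4066, 2012.

\bibitem{BS} E.~Becker and N.~Schwartz. Zum Darstellungssatz von Kadison--Dubois. \emph{Arch. Math.} 40:421--428, 1983.

\bibitem{BL} J.~M.~Borwein and A.~S.~Lewis. \emph{Convex Analysis and Nonlinear Optimization}. Springer, 2000.

\bibitem{BSS} S.~Burgdorf, C.~Scheiderer and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.} 87:113--140, 2012.

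\bibitem{Han} D.~Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. \emph{Pacific J. Math.} 132:35--62, 1988.

\bibitem{HVZ} O.~Heijmans-Kuryatnikova, J.~C.~Vera and L.~F.~Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.

\bibitem{Kri} J.-L.~Krivine. Anneaux pr\'eordonn\'es. \emph{J. Analyse Math.} 12:307--326, 1964.

\bibitem{Mar} M.~Marshall. \emph{Positive Polynomials and Sums of Squares}. Mathematical Surveys and Monographs 146, AMS, 2008.

\bibitem{PR} V.~Powers and B.~Reznick. A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. \emph{J. Pure Appl. Algebra} 164:221--229, 2001.

\bibitem{SS} K.~Schm\"udgen and M.~Sch\"otz. Positivstellens\"atze for semirings. arXiv:2207.02748, 2022.

\bibitem{Schr} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

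\bibitem{Schw} M.~Schweighofer. An algorithmic approach to Schm\"udgen's Positivstellensatz. \emph{J. Pure Appl. Algebra} 166:307--319, 2002.

\bibitem{ST} C.~R.~Shalizi and A.~C.~Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociol. Methods Res.} 40:211--239, 2011.

\bibitem{VG} G.~Ver Steeg and A.~Galstyan. Statistical tests for contagion in observational social network studies. \emph{AISTATS}, 2013. arXiv:1211.4889.

\end{thebibliography}

\end{document}
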